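Claude

*Autonomous unpublished manuscript*

Running head: Identified Trees for Order Constraints

# Which Order Constraints Have an Identified Multinomial Processing Tree? A Complete Classification

## Abstract

Order constraints on a multinomial processing tree (MPT) model are often handled by rewriting the model as an unconstrained tree. For estimation and model selection, the new tree should reach every admissible distribution and have identified parameters. We determine when such a tree exists, for arbitrary systems of linear inequalities. It exists if and only if the inequalities can be sorted into groups whose relative slacks are free coordinates of the model. This condition depends only on the face lattice of the constraint polytope, and the polytopes that satisfy it are exactly those obtained by nesting the balance equations of Markov chains. For a partial order, the condition holds if and only if the order diagram is assembled from planar pieces by gluing along facial chains. These results disprove a conjecture of Klauer, Singmann, and Kellen (2015) about an order on four categories, show that exactly one order on five categories has no identified tree, and settle the case of monotone tables of every size.

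KEYWORDS: Multinomial processing tree models, order constraints, identifiability, convex polytopes, planar graphs

---

Multinomial processing tree (MPT) models explain category frequencies by sequences of latent events (Batchelder & Riefer, 1999; Erdfelder et al., 2009). In a binary MPT model, the two links leaving a node have probabilities $\xi$ and $1-\xi$, where $\xi$ is a constant or one of several free parameters in $[0,1]$ (Hu & Batchelder, 1994). The category probabilities are therefore polynomials on a cube.

Substantive hypotheses often restrict such a model by inequalities. As an example, take a source-memory experiment with $p$ frequent and $q$ rare sources. A participant who cannot recall the source of an item has to guess. If guessing follows the base rates, each frequent source is guessed at least as often as each rare one. To test this with MPT software, one replaces the guessing node by an unconstrained subtree that generates precisely the admissible guessing distributions.

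Knapp and Batchelder (2004) gave such replacements for linear orders on independent parameters. Klauer, Singmann, and Kellen (2015) did so for probabilities that sum to one. They also noted that any polytope of distributions can be generated by mixing its vertices. A general mixture has too many parameters, however. Its estimates are not unique, and complexity measures based on the Fisher information (Wu, Myung, & Batchelder, 2010) cannot be computed from it. Klauer et al. therefore looked for non-redundant parameterizations. They found them for most orders on four categories, partly by numerical checks, and proposed a heuristic for larger cases. For their pattern VII, which is our example with $p=q=2$, they conjectured that none exists.

Later work has treated priors for reparameterized orders (Heck & Wagenmakers, 2016) and Bayesian inference directly on the polytope (Heck & Davis-Stober, 2019). In real algebraic geometry, Fernando and Ueno (2024) proved that every $d$-dimensional convex polytope is a polynomial image of the $d$-dimensional ball, and hence of the cube. Their maps are not required to be one-to-one, so they do not provide unique estimates. To our knowledge, it has remained open which constraints admit an identified tree.

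We answer this question for all linear inequality constraints. In the example, the answer is that an identified tree exists exactly when $p=1$ or $q\le2$. The next section states and proves the classification. We then derive simpler tests from it, give an explicit tree for pattern VII, and apply the results to guessing distributions and factorial tables.

## Linear Constraints on Multinomial Probabilities

Let $P$ be a convex polytope of dimension $d\ge1$ whose points are distributions on finitely many categories, or tuples of such distributions. *Interior* will always mean relative interior. A binary MPT model is an **identified tree for $P$** if its set of predictions is $P$ and every interior point of $P$ arises from exactly one parameter vector in the closed cube.¹

Describe $P$ within its affine hull by affine inequalities $\ell_e(x)\ge0$, $e=1,\dots,m$, none of which is an equality on all of $P$. Redundant inequalities are allowed. We call $\ell(x)=(\ell_1(x),\dots,\ell_m(x))$ the *slack vector* of $x$, and $\{e:\ell_e(x)>0\}$ the *support* of $x$. The slack vectors span a space $L\subseteq\mathbb R^m$ of dimension $d+1$. Each ray of non-negative vectors in $L$ contains exactly one slack vector, and the strictly positive rays correspond to the interior points.

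Suppose that the inequalities are partitioned into *groups* $I_1,\dots,I_g$. A *transversal* of a family of groups consists of one member from each of them. Let $\Theta$ be the product of the probability simplices on the groups, and let $\Theta^\circ$ be its interior. For $\theta\in\Theta$, let $\theta^i\in\mathbb R^m$ agree with $\theta$ on $I_i$ and vanish elsewhere.

The partition is **free** for a subspace $L$ if, for every $\theta\in\Theta^\circ$, the vectors of $L$ of the form $\sum_i z_i\theta^i$ make up a line spanned by a strictly positive vector. For the space of a polytope, this says that the within-group proportions
$$\theta_e=\ell_e(x)\Big/\sum_{f\in I_i}\ell_f(x),\qquad e\in I_i,$$
map the interior of $P$ bijectively onto $\Theta^\circ$.

Free partitions can be constructed as follows. Begin with *blocks* equal to the groups, and give each block $B$ the space $L_B=\mathbb R^B$. A **balancing step** takes $n\ge2$ blocks $B_1,\dots,B_n$ and linear forms $f_{ij}$, $i\ne j$. The form $f_{ij}$ has non-negative coefficients and involves only coordinates in $B_j$. The digraph with an arc $j\to i$ whenever $f_{ij}\ne0$ must be strongly connected. The step merges the blocks into one, whose space consists of all $y\in\prod_jL_{B_j}$ with
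$$\sum_{j\ne i}f_{ij}(y)=\sum_{j\ne i}f_{ji}(y),\qquad i=1,\dots,n.\tag{1}$$
A single step applied to groups yields the stationary state–action frequencies of a Markov decision process, in which groups are states and $\theta$ is a policy (cf. Derman, 1970).

**Theorem 1:** *The following statements are equivalent.*

*(a) $P$ has an identified tree.*

*(b) The inequalities can be partitioned into $m-d$ groups such that every transversal contains the support of a vertex of $P$, and this property is lost if any one group is omitted.*

*(c) Some partition of the inequalities is free for $L$.*

*(d) $L$ is the space of the single block that remains after some sequence of balancing steps.*

*If they hold, the tree can be chosen as a mixture of the vertices of $P$ that maps the open cube $(0,1)^d$ diffeomorphically onto the interior of $P$.*

Applied to the facet inequalities, (b) shows that the answer depends only on the face lattice of $P$.

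The second theorem translates the criterion for partial orders. The *diagram* of an order on probabilities $\eta_1,\dots,\eta_k$ with sum one ($k\geq 2$) is its Hasse diagram, directed from smaller to larger probabilities, with an extra node of value 0 below the minimal elements. For an order on independent parameters in $[0,1]$, we also add a node of value 1 above the maximal elements. The arc $a\to b$ has slack $\eta_b-\eta_a$, and the arcs correspond to the facets (Stanley, 1986). In both cases $L$ is the space $L(G)$ of all potential differences on the diagram $G$.

**Planar assemblies** are defined recursively. Let $H$ be a connected acyclic digraph drawn in the plane without crossings; its arcs need not point upward. Choose finitely many arc-disjoint directed paths in $H$, each of which has one and the same face on the left of all its arcs. Single nodes count as paths and may be chosen repeatedly. To each chosen path, glue a previously obtained planar assembly along one of its own directed paths of equal length, making no other identifications. The result is a planar assembly. With no paths chosen, we obtain all connected planar acyclic digraphs.

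**Theorem 2:** *A partial order has an identified tree if and only if its diagram is a planar assembly. In particular, every order with a planar diagram has one.*

The proofs use the following observation.

**Lemma 1:** *A balancing step applied to spaces with free partitions gives a space for which the combined partition is free. The space of a block $B$ built from $g_B$ groups has dimension $|B|-g_B+1$.*

**Proof of Lemma 1.** Fix positive proportions. In block $B_j$ they determine a line spanned by a positive vector $y^j$. For $y=\sum_jz_jy^j$, Equation 1 is the stationarity equation of an irreducible Markov chain with rates $f_{ij}(y^j)$. Its solutions form a line spanned by a positive vector, which proves freeness.

The $g_B$-dimensional span of the $\theta^i$ thus meets $L_B$ in a line, so $\dim L_B\le|B|-g_B+1$. The $n$ equations of a step sum to zero, so at most $g_B-1$ independent equations have been imposed. This gives the reverse inequality. ∎

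### Proof of Theorem 1

**(a) implies (b).** Let $F$ be the polynomial map of an identified tree. It restricts to a proper continuous bijection, and hence a homeomorphism, from a relatively open subset of the cube onto the interior of $P$. By invariance of domain, the cube has dimension $d$ and this subset avoids its boundary. Thus $F$ maps boundary to boundary and has degree $\pm1$.

On each facet of the cube, the polynomial $\prod_e\ell_e(F)$ vanishes, so one of its factors vanishes identically there. Label the facet with such an index $e$. Say that a continuous map $\Phi$ from the cube to $P$ *respects the labels* if $\ell_e(\Phi)=0$ on every facet labeled $e$. The straight-line homotopy from $F$ to such a map also respects the labels. Hence every such map has degree $\pm1$ and is onto.

Form a graph $\Gamma$ on the nodes $1,\dots,m$ with one edge for each of the $d$ parameters. That edge joins the labels of the two opposite facets belonging to the parameter. A corner $w$ of the cube selects one end of each edge. For any face $\tau$ of the cube, let $S(\tau)$ be the set of labels of the facets containing $\tau$.

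We claim that $\Gamma$ is a forest. For each set $S$ of the form $S(\tau)$, fix a point $x_S\in P$ at which all slacks in $S$ vanish; a point of $F(\tau)$ will do. Send the barycenter of $\tau$ to $x_{S(\tau)}$, and extend affinely over the barycentric subdivision. This map respects the labels. If the $d$ labels at a corner $w$ are not distinct, all $d$-simplices at $w$ have degenerate images. If they are distinct, the list of image simplices depends only on $S(w)$.

Suppose that $\Gamma$ has a cycle, possibly a loop or a double edge. At a corner with distinct labels, the edges of the cycle select each of its nodes once. Reversing these selections gives a different corner with the same label set. The corners with distinct labels are thereby paired off, so a generic point of $P$ has an even number of preimages. This contradicts degree $\pm1$ and proves the claim.

Take the $m-d$ components of $\Gamma$ as groups. Given a transversal $T$, root each component at its member of $T$, and let each edge select its end farther from the root. The resulting corner $w$ has $S(w)$ equal to the complement of $T$. Hence $T$ contains the support of $F(w)$, and with it the support of a vertex.

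Suppose that this property survives the omission of $I_i$. For every corner $w$, the set $S(w)$ misses a member of each group, because a tree has fewer edges than nodes. We can therefore choose a vertex $v_w$ whose support avoids $S(w)\cup I_i$. The multilinear interpolation of $w\mapsto v_w$ respects the labels. All slacks in $I_i$ vanish on its image, so it is not onto, a contradiction.

**(b) implies (c).** Let a bar denote the class of a vector in $\mathbb R^m/L$, which has dimension $g-1$. The case $g=1$ is trivial, so let $g\ge2$.

For every $\theta\in\Theta$, the convex hull of $\bar\theta^1,\dots,\bar\theta^g$ contains 0. Otherwise some $R\in L^\perp$ would satisfy $\langle R,\theta^i\rangle>0$ for all $i$. Then $R$ would be positive on some transversal, and so could not be orthogonal to the slack vector of a vertex supported there.

Call $\theta$ generic if every subfamily of the $\bar\theta^i$ attains its largest possible rank. Generic points form a dense open set. At such points, each $\bar\theta^i$ lies in the span of the others. If this failed for some $i$, the convex hull of the others would contain 0 at all generic points, and by continuity on all of $\Theta$. At the corners of $\Theta$, this would say that $I_i$ can be omitted, contrary to (b).

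At a generic point, any $g-1$ of the vectors therefore span the same space. Changing $\theta^i$ cannot raise the rank, so this space contains the image of $\mathbb R^{I_i}$ for every $i$. It is thus all of $\mathbb R^m/L$. Consequently the determinants
$$N_i(\theta)=(-1)^i\det(\bar\theta^j)_{j\ne i}$$
are nonzero at generic points. They satisfy $\sum_iN_i\bar\theta^i=0$, so by the convex hull property they have a common sign at each generic point.

Since $N_j$ does not depend on $\theta^j$, this sign agrees at generic points that differ in only one group. A dense set of pairs of points can be joined through generic points by changing one group at a time. The sign is therefore constant, and we take it to be positive. Each $N_i$ is then a nonzero multilinear polynomial whose coefficients, its values at the corners, are non-negative. It follows that all $N_i$ are positive throughout $\Theta^\circ$. The linear dependences among the $\bar\theta^i$ are then the multiples of $N(\theta)$, which proves (c).

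**(c) implies (d).** We perform balancing steps so that the projection of $L$ onto each block $B$ is contained in $L_B$. Every positive vector of $L_B$ then extends to a positive vector of $L$, with arbitrary positive proportions in the groups outside $B$. This follows from the freeness of $L$ and $L_B$. Positive vectors span $L_B$, so the projection equals $L_B$. It suffices to find another step whenever at least two blocks remain.

Fix a block $B_i$. No $y\in L$ vanishes on $B_i$ and is positive elsewhere. Otherwise, choose a positive $y'\in L$ with the same proportions outside $B_i$; then $y'$ and $y'+y$ would violate freeness. By Stiemke's theorem of the alternative, some $R_i\in L^\perp$ is non-positive, and not identically zero, outside $B_i$. Write the relation $\langle R_i,y\rangle=0$ as
$$h_i(y)=\sum_{j\ne i}f_{ij}(y).$$
Here $h_i$ involves only $B_i$, and $f_{ij}$ involves only $B_j$ and has non-negative coefficients.

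In the digraph of the nonzero $f_{ij}$, every node has an incoming arc. Choose a strongly connected component $J$ that receives no arc from outside. Then $|J|\ge2$.

For positive $y\in L$, consider the $J\times J$ matrix with diagonal entries $-h_i(y)$ and off-diagonal entries $f_{ij}(y)$. It is irreducible and has zero row sums. It therefore has a positive left null vector $c$, unique up to scale. Any $|J|-1$ columns determine $c$, because the columns sum to zero.

Now replace the part of $y$ in $B_j$ by any other positive vector of $L_{B_j}$, and extend it to $L$ with the old proportions elsewhere. The other columns are only rescaled, so $c$ remains a left null vector. Hence
$$c_jh_j=\sum_{i\in J,\ i\ne j}c_if_{ij}\quad\text{on all of }L_{B_j},\qquad j\in J.\tag{2}$$
The forms $c_if_{ij}$ thus define a balancing step on $J$ whose equations hold on $L$.

**(d) implies (a).** By Lemma 1, the partition is free and $\dim\Theta=d$. Let $V$ be the vertex set of $P$, and put $y_v=\ell(v)$. Every transversal contains the support of a vertex. To see this, let $\theta$ tend to the corresponding corner of $\Theta$, and take a limit point of the associated points of $P$.

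We will mix the vertices with weights that are nearly monomials in $\theta$. Monomial weights are familiar from Birch's (1963) theorem and from toric patches (Craciun, García-Puente, & Sottile, 2010). The difficulty here is to make polynomial weights sum to exactly one without losing injectivity near the boundary. Three auxiliary lemmas are proved in the appendix.

*Exponents.* Use the maximum norm on $\mathbb R^V$. Let
$$\mathcal A=\{(\langle u,y_v\rangle)_{v\in V}:u\in\mathbb R^m\}$$
be the space of affine functions on the vertices. It contains the constant vector $\mathbf 1$. By Lemma 2, there is a $\kappa>0$ such that
$$\sum_v\lambda_v\delta_vy_v\ne0\quad\text{if all }\lambda_v>0\text{ and }\operatorname{dist}(\delta,\mathcal A)<\kappa\|\delta\|.\tag{3}$$
Fix $0<\varepsilon<\min(1/4,\kappa/8)$.

Lemma 3 provides a space $L'$, obtained by balancing steps from the same groups, and non-negative rational vectors $\alpha_v\in L'$. Each $\alpha_v$ has the same support as $y_v$ and is as close to it as we wish. Since $\dim L'=d+1$ by Lemma 1, a sufficiently close choice has two further properties. The $\alpha_v$ span $L'$, and every vector $t=(\langle u,\alpha_v\rangle)_v$ satisfies
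$$\operatorname{dist}(t,\mathcal A)\le\varepsilon\|t\|.\tag{4}$$
Multiplying all $\alpha_v$ by a common denominator preserves these properties and makes the entries integers. Put
$$\mu_v(\theta)=\prod_e\theta_e^{\alpha_{ve}},\qquad Z=\sum_v\mu_v,\qquad\rho=1-Z/|V|.$$
Every $\theta\in\Theta$ is positive on some transversal, so $Z>0$ and $0\le\rho<1$ on the compact set $\Theta$.

*Normalization.* By Lemma 4, there are real polynomials $W_v$ in the variables $\mu=(\mu_v)_v$ with $\sum_v\mu_vW_v(\mu)=1$ whenever $\mu=\mu(\theta)$. For a large integer $\nu$, define
$$U_v=\frac1{|V|}\sum_{j=0}^{\nu-1}\rho^j+\rho^\nu W_v,\qquad\lambda_v=\mu_vU_v,\qquad F(\theta)=\sum_v\lambda_v(\theta)\,v.\tag{5}$$
Then $\sum_v\lambda_v=(1-\rho^\nu)+\rho^\nu=1$. Moreover,
$$ZU_v=1+\rho^\nu(ZW_v-1).$$
As $\nu\to\infty$, this polynomial in $\mu$ tends to 1 and its gradient tends to 0, uniformly on $\mu(\Theta)$. Choose $\nu$ so that, on $\mu(\Theta)$, each $U_v$ is positive and
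$$\sum_{v'\in V}\left|\frac{\partial\log(ZU_v)}{\partial\mu_{v'}}\right|\le\varepsilon.\tag{6}$$

*Injectivity.* Let $\dot\theta\ne0$ be a tangent vector at $\theta\in\Theta^\circ$, and let dots denote derivatives in this direction. Put
$$u_e=\dot\theta_e/\theta_e,\qquad t_v=\dot\mu_v/\mu_v=\langle u,\alpha_v\rangle.$$
We have $\langle u,\theta^i\rangle=0$ for every $i$. By Lemma 1, $L'$ and the $\theta^i$ together span $\mathbb R^m$. Hence $t\ne0$.

Each group contains an $e$ with $u_e\le0$. The resulting transversal contains the support of some $\alpha_v$, so $\min_vt_v\le0$. Likewise $\max_vt_v\ge0$. Therefore $\|t-c\mathbf 1\|\ge\|t\|/2$ for every real $c$.

Let $\delta_v=\dot\lambda_v/\lambda_v$. Since $\lambda_v=(\mu_v/Z)(ZU_v)$ and $|\dot\mu_{v'}|\le\|t\|$ for all $v'$, Inequality 6 gives
$$\delta=t-(\dot Z/Z)\mathbf 1+r,\qquad\|r\|\le\varepsilon\|t\|.$$
Thus $\|\delta\|\ge\|t\|/4$. By Inequality 4,
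$$\operatorname{dist}(\delta,\mathcal A)\le2\varepsilon\|t\|<\kappa\|\delta\|.$$
The derivative of $\ell(F)$ is $\sum_v\lambda_v\delta_vy_v$, which is nonzero by (3). So $F$ is a local diffeomorphism from $\Theta^\circ$ into the interior of $P$.

If $\theta_e=0$, then $\lambda_v=0$ for every $v$ with $\ell_e(v)>0$, and so $\ell_e(F)=0$. Hence $F$ maps boundary to boundary and is proper between the interiors. A proper local diffeomorphism from a connected manifold to a convex open set is a diffeomorphism. By compactness, $F(\Theta)=P$.

*The tree.* Parameterize each simplex of $\Theta$ by successive binary choices, with probabilities $\xi_1,\ (1-\xi_1)\xi_2$, and so on. This uses $d$ parameters in total. It maps the open cube diffeomorphically onto $\Theta^\circ$ and maps boundary to boundary.

Each $\mu_v$ becomes a product of factors $\xi_s$ and $1-\xi_s$. Each $U_v$ becomes a polynomial that is strictly positive on the closed cube, and any such polynomial is a non-negative linear combination of products of these factors (Handelman, 1988). Multiplying terms by powers of $\xi_s+(1-\xi_s)$, we reach a common degree $D$:
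$$\lambda_v=\sum_{\mathbf j\in\{0,\dots,D\}^d}b_{v\mathbf j}\prod_{s=1}^d\binom D{j_s}\xi_s^{j_s}(1-\xi_s)^{D-j_s},\qquad b_{v\mathbf j}\ge0.$$
These products are linearly independent and sum to one, so $\sum_vb_{v\mathbf j}=1$ for each $\mathbf j$.

Let the tree pass through $D$ binary choices for each $\xi_s$. If the success counts are $\mathbf j$, let it choose vertex $v$ with the constant probability $b_{v\mathbf j}$, and then a category according to $v$ (cf. Goyal & Sigman, 2012). This is an identified tree for $P$.² ∎

### Proof of Theorem 2

**Sufficiency.** We show by induction that $L(G)$ has a free partition for every planar assembly $G$ with at least one arc. First note that a product of two spaces with free partitions has one as well. Unite one group from each factor. The proportions in the united group determine those in its two parts and the relative scale of the two factors.

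Let $G$ arise from the plane digraph $H$. For each face $j$, form a block from the arcs of $H$ that have $j$ on their left, together with the assemblies glued along these arcs. Assemblies glued at single nodes may be put in any block. Give each block the product of the spaces of its assemblies and of one copy of $\mathbb R$ for each remaining arc. This product has a free partition.

A vector in the product of the block spaces belongs to $L(G)$ exactly when its signed sum around every face of $H$ is zero. If $H$ has one face, there is no condition. Otherwise these are Equations 1, where $f_{ij}$ sums the arcs of $H$ with face $j$ on the left and face $i$ on the right. The dual of a connected plane acyclic digraph is strongly connected, so Lemma 1 applies.

**Necessity.** Suppose that $L(G)$ has a free partition. We repeat the proof that (c) implies (d), choosing the relations $R_i$ with care. Regard blocks as subgraphs, so that $L_B=L(B)$. We show that every connected component of every block is a planar assembly. Initially $L(B)=\mathbb R^B$, so the blocks are forests.

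The form $h_i$ is positive on the positive vectors of $L(B_i)$. By Farkas's lemma, it agrees on $L(B_i)$ with a form having non-negative coefficients. The space $L(G)^\perp$ is the cycle space of $G$. Hence there is a closed walk that traverses arcs of $B_i$ only forward and other arcs only backward. It uses arcs of both kinds, since $G$ is acyclic.

Call its maximal segments in $B_i$ *runs*. Choose the walk with the fewest runs and, subject to that, the fewest arcs. It is a simple cycle, since splitting at a repeated node would shorten it without adding runs. Take its signed incidence vector as $R_i$, and let its runs lead from $a_{is}$ to $b_{is}$. No directed path in $B_i$ leads from $a_{is}$ to $b_{is'}$ with $s\ne s'$, because that would give a walk with fewer runs.

Obtain $J$ and $c$ as before. Equation 2 says that the coefficients of $\sum_ic_if_{ij}$ form a flow in $B_j$ with supply $c_j$ at each $a_{js}$ and demand $c_j$ at each $b_{js}$. Decompose this flow into directed paths. By the preceding paragraph, each leads from some $a_{js}$ to the matching $b_{js}$, and paths with different $s$ share no node. No arc therefore carries more than $c_j$. It follows that $c_i\le c_j$ whenever $f_{ij}\ne0$.

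By strong connectivity all $c_j$ are equal, say to 1. The flow in $B_j$ is then integral, and so it consists of node-disjoint paths $\pi_{js}$ from $a_{js}$ to $b_{js}$. For every $j\in J$, replace the runs of the $j$th cycle by these paths. Let $H$ be the union of all the paths. The resulting closed walks stay in $H$, and together they traverse each of its arcs exactly once forward and once backward.

We now compare cycle ranks, writing $\beta$ for the number of arcs minus nodes plus components. Attach a disk along each of the $|J|$ walks, and separate any sheets that meet only at a node. This gives a closed oriented surface, which is connected because $J$ is strongly connected. Its Euler characteristic is at most 2, so
$$\beta(H)\ge|J|-1.\tag{7}$$
Equality holds only if no node was separated and the surface is a sphere. In that case $H$ is a plane digraph and each $\pi_{js}$ has face $j$ on its left.

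Let $B$ be the merged block. The dimension formula in Lemma 1 gives
$$\beta(B)=\sum_{j\in J}\beta(B_j)+|J|-1.\tag{8}$$
On the other hand, $B$ can be rebuilt as follows. Take $H$ and disjoint copies of the components $K$ of the blocks $B_j$. Glue each $K$ to $H$ along the $p_K$ paths $\pi_{js}$ that it contains. Then identify the remaining copies of equal nodes, one pair at a time. An identification raises $\beta$ by one if the two nodes are already connected, and otherwise leaves it unchanged. Hence
$$\beta(B)\ge\beta(H)+\sum_{j\in J}\beta(B_j)+\sum_K\max(p_K-1,0).\tag{9}$$

Comparing (7), (8), and (9) forces equality throughout. So $H$ is plane, each $K$ is glued along at most one path, and every further identification joins two different components. Joining two planar assemblies at a node gives a planar assembly, by taking a single node as the plane digraph. All components of $B$ are therefore planar assemblies. The last block is $G$. ∎

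## Extensions

This section draws consequences that are easier to check than the general criteria.

**Faces and facet counts.** *If $P$ has an identified tree, then every face of dimension $j\ge1$ has one and has at most $2j$ facets.*

To prove this, describe $P$ by its facet inequalities and take a partition as in (b). Let $e\in I_i$. At an interior point of the facet $\ell_e=0$, all other slacks are positive. As shown above, no such vector vanishes on a whole group, so $|I_i|\ge2$. Hence $m\ge2(m-d)$, that is, $m\le2d$.

Next consider those $\theta$ for which only $\theta_e$ is zero. There $N_i>0$, because $N_i$ does not depend on $\theta^i$. The dependences among the $\bar\theta^j$ are thus still the multiples of $N(\theta)$. All $N_j$ are positive at the proportions of an interior point of the facet. Having non-negative coefficients, they are positive at every such $\theta$. Deleting $e$ therefore gives a free partition for the facet, and the statement follows by induction.

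**Diagrams without a separating chain.** *If a diagram cannot be disconnected by deleting the nodes of a directed path, then the order has an identified tree exactly when the diagram is planar.*

Suppose that such a diagram is a planar assembly. Directed paths in a Hasse diagram have no chords. A glued piece is therefore either just its path or has a node off that path. In the second case it must be the entire diagram, since the path does not separate, and we can pass to its own construction. Eventually all glued pieces are paths, and the diagram is planar.

Planarity is not necessary in general. Impose two unrelated copies of pattern VII on eight independent parameters. The diagram contains a subdivision of $K_{3,3}$. It is nevertheless a planar assembly, with $H$ the cycle formed by one maximal chain from each copy.

**Partial orders with $k\le5$.** Diagrams contain no triangles. By Kuratowski's theorem, the only non-planar triangle-free graph on at most six nodes is $K_{3,3}$. For probabilities that sum to one, every order on at most four categories therefore has an identified tree. On five categories there is one possible exception up to relabeling, namely two categories that each dominate the other three. That polytope has dimension 4 and nine facets, so it is indeed an exception.

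**Pattern VII.** For the constraints $\eta_A,\eta_B\ge\eta_C,\eta_D$, a small tree can be written down directly. Number the vertices as in Klauer et al. (2015), and use the following weights.

| Vertex | $(\eta_A,\eta_B,\eta_C,\eta_D)$ | Weight |
|---|---|---|
| $v_1$ | $(1,0,0,0)$ | $\lambda_1=\xi_1(1-\xi_2)$ |
| $v_2$ | $(0,1,0,0)$ | $\lambda_2=\xi_2(1-\xi_3)$ |
| $v_3$ | $(1/3,1/3,1/3,0)$ | $\lambda_3=\xi_1\xi_2\xi_3$ |
| $v_4$ | $(1/3,1/3,0,1/3)$ | $\lambda_4=(1-\xi_1)(1-\xi_2)(1-\xi_3)$ |
| $v_5$ | $(1/4,1/4,1/4,1/4)$ | $\lambda_5=\xi_3(1-\xi_1)$ |

The weights partition the eight outcomes of three binary choices, and they satisfy $\lambda_3\lambda_4=\lambda_1\lambda_2\lambda_5$. The only affine dependence among the vertices is $3v_3+3v_4=v_1+v_2+4v_5$. Changing positive weights along this dependence moves the two sides of the product identity in opposite directions. The distribution therefore determines the weights. These in turn determine $\xi_1=(\lambda_1+\lambda_3)/(1-\lambda_2)$ and, by cyclic symmetry, $\xi_2$ and $\xi_3$.

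The polytope is a bipyramid with apices $v_3$ and $v_4$. On each facet of the cube, one apex and one other vertex have weight zero, so boundary maps to boundary. The image of the open cube is then both open and closed in the interior of the polytope, and equals it. The tree is thus exhaustive and identified, which disproves the conjecture.

## Application: Ordered Guessing and Monotone Tables

Return to the experiment with $p$ frequent and $q$ rare sources. The diagram is the complete bipartite graph $K_{q,p+1}$, with the rare sources on one side. It is planar if $p=1$ or $q\le2$. In general, the number of facets exceeds twice the dimension by
$$q(p+1)-2(p+q-1)=(p-1)(q-2),$$
which is positive in all remaining cases. An identified tree therefore exists exactly when $p=1$ or $q\le2$. A design with three frequent and two rare sources admits one, whereas the reverse design does not.

Next consider an $n_1\times\dots\times n_r$ table, with all $n_i\ge2$, whose entries are required to be non-decreasing in each factor. The entries may be cell probabilities that sum to one, or independent parameters belonging to the conditions of a factorial design. *In either case, an identified tree exists exactly when $r\le2$ or the table has the form $2\times2\times n$, up to the order of the factors.*

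In these cases the diagram is a planar grid or a sequence of nested squares, with pendant nodes for the bounds. Every other table reduces to a $2\times2\times2\times2$ or a $2\times3\times3$ table when suitable adjacent levels are equated. Fix also the smallest entry at 0 and, for independent parameters, the largest at 1. This gives a face of dimension 14 with 32 facets, or one of dimension 16 with 33 facets. Both violate the facet bound.

The $2\times3\times3$ table of cell probabilities itself has dimension 17 and 34 facets. Counting the facets of the full model would thus not have revealed the obstruction.

## Discussion

Vertex mixtures show that the MPT class can express every linear inequality constraint. Theorem 1 determines when it can do so with unique parameter values, and Theorem 2 lets one read the answer from the order diagram. In the positive case, the Jacobian of the tree has full rank in the open cube. The integral in the Fisher information approximation then equals the corresponding integral over the constrained model, by a change of variables. In the negative case, further search is futile: necessity used only that the map is polynomial, so no choice of depth or constants can help.

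Several ingredients have precedents. Families of determinants with a common sign occur in the generalized complementarity problem of Cottle and Dantzig (1970). Planar duality relates order polytopes with upward planar diagrams to flow polytopes (Mészáros, Morales, & Striker, 2019, who credit one direction to Postnikov). Higashitani and Ohsugi (2026) studied the role of planarity in deciding when a flow polytope is an order polytope. Our surface argument is akin to Mac Lane's (1937) planarity criterion. The new steps are the derivation of the balance structure from an arbitrary identified tree, and the exact polynomial normalization in Equation 5. The latter is needed because stationary distributions are rational functions of the transition probabilities and can be discontinuous where a chain becomes reducible.

We have not bounded the size of the general construction, and we do not give an efficient search for the partition in Theorem 1. For planar diagrams, the faces supply the partition directly. Pattern VII shows that the smallest identified tree can be far simpler than the general one.

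## Appendix

We prove the three lemmas used in the construction of the tree. The first is a form of a result of Stewart (1989).

**Lemma 2:** *There is a $\kappa>0$ for which (3) holds.*

**Proof.** Otherwise there are unit vectors $\delta^{(n)}$ converging to some $\delta\in\mathcal A$, and positive weights $\lambda^{(n)}$, such that the vectors $w^{(n)}=(\lambda^{(n)}_v\delta^{(n)}_v)_v$ lie in $\mathcal A^\perp$. Pass to a subsequence with a constant sign pattern, and let $w$ be one of its vectors $w^{(n)}$. Wherever $\delta_v\ne0$, the entry $w_v$ has the same strict sign. Hence $\langle w,\delta\rangle>0$, which is impossible. ∎

**Lemma 3:** *Suppose that $L$ is obtained by balancing steps. Replace all nonzero coefficients in the steps by positive rationals, and call the resulting space $L'$. For each non-negative $y\in L$, there is a rational non-negative $y'\in L'$ with the same support. Along any sequence of replacements converging to the original coefficients, $y'$ can be chosen to converge to $y$.*

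**Proof.** We use induction over the blocks. For a group, approximate the nonzero entries by positive rationals.

For a balancing step, let $y^j$ be the part of $y$ in $B_j$, and let $y'^j$ be its approximation. By Equation 1, the numbers $q_{ij}=f_{ij}(y^j)$ form a circulation. Every arc with $q_{ij}>0$ therefore lies on a directed cycle of such arcs. The digraph of these arcs is thus a disjoint union of strongly connected pieces, some of which may be isolated nodes.

The new rates $q'_{ij}=f'_{ij}(y'^j)$ are rational, are positive on the same arcs, and converge to $q_{ij}$. On each piece, the stationarity equations for $q'$ have a unique solution $z$ with one prescribed entry equal to 1, and this solution is positive. By Cramer's rule it is rational and converges to the solution for $q$, all of whose entries are 1. Take $y'=\sum_jz_jy'^j$. ∎

**Lemma 4:** *Suppose that every transversal contains the support of one of the monomials $\mu_v$. Then there are real polynomials $W_v$ with $\sum_v\mu_v(\theta)W_v(\mu(\theta))=1$ for all $\theta\in\Theta$.*

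**Proof.** Let $X$ be the complex affine space on which the coordinates $\theta_e$ sum to one within each group. Each $\theta\in X$ has a transversal on which $|\theta_e|\ge1/m$. Hence $\max_v|\mu_v(\theta)|$ is bounded away from zero on $X$.

The set $\mu(X)$ is constructible by Chevalley's theorem, so its Euclidean and Zariski closures coincide (Mumford, 1976). The origin thus lies outside its Zariski closure, and some polynomial $\psi$ with $\psi(0)=1$ vanishes on $\mu(X)$. Taking real parts of the coefficients preserves $\psi(0)=1$ and the vanishing on $\mu(\Theta)$. Since $1-\psi$ has no constant term, it can be written as $\sum_v\mu_vW_v(\mu)$. ∎

## Footnotes

¹ Identifiability is sometimes taken to mean injectivity on the open cube only. The trees constructed here have that property too. Our impossibility results use the definition in the text, which also excludes trees in which two boundary parameter vectors produce the same interior distribution. Such trees fail to give unique estimates even where no constraint is binding.

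² Constant link probabilities are allowed, as in Klauer et al. (2015). If $P$ describes the link probabilities of a node in a larger model, the new tree is substituted at each occurrence of that node.
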